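\documentclass[letterpaper,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}

\renewcommand{\theenumi}{\textit{\roman{enumi}}}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{remark}{\sc Remark}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{definition}{\sc Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Quadratic Gaussian Privacy Games via a Single Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Farokhi, Sandberg, Shames, and Cantoni that the quadratic Gaussian privacy game has an equilibrium made of linear least-squares estimators and a linear Gaussian message. Side information, messages of any length, and nonlinear or randomized deviations are all covered. The proof regresses the innovation of an arbitrary message on the part of the sender's data that the side information leaves unexplained. The regression coefficient is exactly the variable of the optimization problem in the theorem, and the constraint follows because the residual has a positive-semidefinite second moment.
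\end{abstract}

\section{Introduction}
A user who reports a measurement also discloses something about every quantity correlated with it. Farokhi, Sandberg, Shames, and Cantoni~\cite{FSSC} modelled this difficulty as a game. A sender wants a receiver to estimate a state well and a malicious agent to estimate a private variable badly. The data are jointly Gaussian, the errors are measured in mean square, and the two listeners share some side information. The main result, \cite[Theorem~3]{FSSC}, gives an equilibrium in which the listeners use linear least-squares estimators and the sender transmits a linear function of its data plus Gaussian noise. The sender's gain $K$ minimizes a quadratic function subject to $K\Xi K^\top\leq I$, where $\Xi$ is the covariance of the data given the side information.

Here, we prove that theorem in full by attaching such a matrix $K$ to \emph{every} message, linear or not, as a regression coefficient. Pythagoras' theorem then yields the objective, and expanding one square yields the constraint. We also deduce two corollaries, which the proof does not use. The first writes down an optimal gain. The second shows that, if the listeners answer every policy with conditional means, the sender's policy remains optimal exactly when the message has at least as many entries as the state.

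The proof in~\cite{FSSC} adapts that of Farokhi, Teixeira, and Langbort~\cite[Theorem~2.2 and Corollary~2.4]{FTL}, and these two arguments are the closest to ours. They optimize over three cross-covariance matrices. This takes two block inversions, a Schur complement, factorizations of two $3\times3$ block matrices, a change of variable, and the elimination of the gain on the side information. We keep their normalization of the message and their plan of bounding the cost and then attaining the bound, but need none of these calculations. Innovations are a classical tool of linear estimation~\cite{KSH}. Subtracting the side information from the message is offered as intuition before Corollary~2.4 of~\cite{FTL}, and Akyol, Langbort, and Ba\c{s}ar~\cite[Section~IV]{ALB} subtract it from the data. Our contribution is the observation that regressing one of these differences on the other gives the theorem directly.

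A second route comes from Tamura's work on Bayesian persuasion~\cite{Tamura}; see~\cite{SAB} for a multistage version and~\cite[Section~3.2]{MVL} for a recent exposition. One bounds the covariance of the conditional mean, whitens the data, solves a semidefinite program by diagonalization, and checks that a linear message attains its value. Kaz{\i}kl{\i}, Gezici, and Y\"uksel~\cite{KGY} used Tamura's coordinates to solve the privacy game without side information. This route places no limit on the length of the message, and its bound is not attained by linear messages shorter than the state. To recover the whole theorem from it, one must also remove the side information, add a rank constraint, and translate back to $K$. The proof below never solves the optimization problem, so it needs neither whitening of the data nor eigenvalues.

Section~\ref{sec:problem} recalls the game, and Section~\ref{sec:results} contains the proof and the corollaries. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} closes the paper.

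\section{Problem Formulation} \label{sec:problem}
The model is that of~\cite{FSSC}. The state is $x\in\R^{n_x}$, the private information is $w\in\R^{n_w}$, the side information is $z\in\R^{n_z}$, and the message is $y\in\R^{n_y}$. For random vectors $a$ and $b$, write $V_{ab}=\E\{ab^\top\}$. Orthogonality of scalar random variables refers to the inner product $\E\{ab\}$, and matrix inequalities refer to the semidefinite order.

\begin{assumption} \label{assum:Gaussian}
The vector $(x,w,z)$ is centred and Gaussian, and its covariance is nonsingular.
\end{assumption}

This assumption is in force throughout. Put $n=n_x+n_w$ and
\begin{align*}
s=\begin{bmatrix}x\\ w\end{bmatrix},\qquad s_0=V_{sz}V_{zz}^{-1}z,\qquad e=s-s_0.
\end{align*}
Thus, $s_0$ is the entrywise orthogonal projection of $s$ onto the span of the entries of $z$, and $V_{ez}=0$. Let
\begin{align*}
\Xi=V_{ee}=V_{ss}-V_{sz}V_{zz}^{-1}V_{zs}.
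\end{align*}
By Assumption~\ref{assum:Gaussian}, no nontrivial combination of the entries of $e$ vanishes almost surely, so $\Xi>0$.

\subsection{Receiver}
The receiver draws an estimate $\hat{x}$ from a conditional distribution given $(y,z)$ and pays $\E\{\|x-\hat{x}\|_2^2\}$. These distributions form the set $\Psi$. Point masses are allowed for all players, as they are in the equilibria of~\cite{FSSC}.

\subsection{Malicious Agent}
The malicious agent draws $\hat{w}$ from a conditional distribution given $(y,z)$ and pays $\E\{\|w-\hat{w}\|_2^2\}$. These distributions form the set $\Phi$. We stack $\hat{x}$ and $\hat{w}$ into a vector $\hat{s}$.

\subsection{Sender}
A policy $\gamma\in\Gamma$ of the sender is any conditional distribution of $y$ given $(x,w)$. Everything below remains valid if the policy may also depend on $z$. For a privacy ratio $\delta\geq0$, the sender pays
\begin{align*}
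J&=\E\{\|x-\hat{x}\|_2^2\}-\delta\,\E\{\|w-\hat{w}\|_2^2\}\\
&=-\trace\big(D\,\E\{(s-\hat{s})(s-\hat{s})^\top\}\big),
\end{align*}
where $D=\diag(-I_{n_x},\delta I_{n_w})$. If $\gamma$ transmits $y$ and $\kappa$ is a square matrix, then $\kappa\gamma$ transmits $\kappa y$.

\subsection{Equilibrium}
The listeners know the sender's policy, so their own policies are maps $\psi:\Gamma\to\Psi$ and $\phi:\Gamma\to\Phi$. The following restates \cite[Definition~1]{FSSC}.

\begin{definition} \label{def:eq}
A triple $(\psi^*,\phi^*,\gamma^*)$ is an equilibrium if
\begin{enumerate}
\item $\psi^*(\gamma^*)$ and $\phi^*(\gamma^*)$ minimize the listeners' costs over $\Psi$ and $\Phi$, respectively, when the sender uses $\gamma^*$;
\item $\gamma^*$ minimizes $J$ over $\Gamma$ when each $\gamma$ is answered by $\psi^*(\gamma)$ and $\phi^*(\gamma)$.
\end{enumerate}
\end{definition}

From now on, $\psi^*$ and $\phi^*$ are the linear least-squares policies prescribed in \cite[Theorem~3 and Remark~2]{FSSC}:
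\begin{align} \label{eqn:lms}
\begin{bmatrix}\hat{x}\\ \hat{w}\end{bmatrix}
=\begin{bmatrix}V_{xy}&V_{xz}\\ V_{wy}&V_{wz}\end{bmatrix}
\begin{bmatrix}V_{yy}&V_{yz}\\ V_{zy}&V_{zz}\end{bmatrix}^{-1}
\begin{bmatrix}y\\ z\end{bmatrix},
\end{align}
with the moments computed under $\gamma$. In other words, $\hat{s}$ is the entrywise orthogonal projection of $s$ onto the space $\cL(y,z)$ of square-integrable linear combinations of the entries of $y$ and $z$. We take this description as the definition. It agrees with~\eqref{eqn:lms} whenever that formula makes sense, and it also covers messages with singular or infinite second moments.

\section{Main Results} \label{sec:results}
The next statement is \cite[Theorem~3]{FSSC}, with misprints in the dimensions and in the placement of a transpose corrected.

\begin{theorem} \label{tho:main}
Let $\delta\geq0$ and $n_y\geq1$. The problem
\begin{equation} \label{eqn:program}
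\begin{aligned}
\min_{K\in\R^{n_y\times n}}\quad & f(K)=\trace(K\Xi D\Xi K^\top)\\
\mathrm{s.t.}\quad & K\Xi K^\top\leq I
\end{aligned}
\end{equation}
has a solution. Given any solution $K^*=[\,K_x^*\;\;K_w^*\,]$, let $\gamma^*$ transmit
\begin{align*}
y=K_x^*x+K_w^*w+v,
\end{align*}
where $v$ is centred, Gaussian, and independent of $(x,w,z)$, with $V_{vv}=I-K^*\Xi K^{*\top}$. Then, with $\psi^*$ and $\phi^*$ as in~\eqref{eqn:lms}, the triple $(\psi^*,\phi^*,\kappa\gamma^*)$ is an equilibrium for every invertible $\kappa\in\R^{n_y\times n_y}$, including $\kappa=I$.
\end{theorem}

\begin{proof}
The feasible set contains $0$ and is compact because $\Xi>0$, so $K^*$ exists.

\emph{An arbitrary message.} For any $y$, the orthogonal complement of the entries of $z$ in $\cL(y,z)$ has dimension at most $n_y$. List an orthonormal basis of it, padded with zeros if necessary, as a vector $u\in\R^{n_y}$. We call $u$ an \emph{innovation} of $y$. Regress $u$ on $e$, that is, define $K$ by
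\begin{align} \label{eqn:K}
V_{ue}=K\Xi.
\end{align}
This matrix is feasible in~\eqref{eqn:program}, since $V_{uu}\leq I$ and
\begin{align} \label{eqn:feasible}
0\leq\E\{(u-Ke)(u-Ke)^\top\}=V_{uu}-K\Xi K^\top.
\end{align}
As $V_{uz}=0$, the projection of $s$ onto $\cL(y,z)$ is $\hat{s}=s_0+V_{su}u=s_0+V_{eu}u$. Hence, $s-\hat{s}=e-V_{eu}u$ is what remains of $e$ after projection onto the entries of $u$. By Pythagoras' theorem, its second moment is $\Xi-V_{eu}V_{ue}=\Xi-\Xi K^\top K\Xi$. Therefore,
\begin{align} \label{eqn:cost}
J=f(K)-\trace(D\Xi)\geq f(K^*)-\trace(D\Xi).
\end{align}

\emph{The proposed message.} For $y=\kappa(K^*s+v)$, take
\begin{align*}
u=\kappa^{-1}y-K^*s_0=K^*e+v.
\end{align*}
Then $\cL(u,z)=\cL(y,z)$, $V_{uz}=0$, and $V_{uu}=I$, so $u$ is an innovation of $y$ and the inverse in~\eqref{eqn:lms} exists. Since $V_{ue}=K^*\Xi$, equality holds in~\eqref{eqn:cost}, and the sender cannot do better. Finally, $(s,y,z)$ is centred and Gaussian, so the error $s-\hat{s}$, being orthogonal to $(y,z)$, is independent of $(y,z)$. Thus, $\hat{s}=\E\{s|y,z\}$, and no estimate based on $(y,z)$, randomized or not, gives either listener a smaller mean square error.
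\end{proof}

\begin{remark}
The regression also explains the form of $\gamma^*$. Every innovation equals $Ke$ plus a residual orthogonal to $(s,z)$, and the costs depend only on $K$. The noise $v$ is a Gaussian stand-in for that residual. The sender has no use for the realization of $z$, because the listeners can subtract $K^*s_0$ themselves.
\end{remark}

The proof of the theorem is complete, and we turn to its consequences. Problem~\eqref{eqn:program} is solved for $n_y=1$ in \cite[Corollary~4]{FSSC}, and the eigenvector policy for messages of unrestricted length appears in~\cite{Tamura,KGY}. The standard argument for Fan's eigenvalue principle~\cite{Fan} handles every $n_y$.

\begin{corollary} \label{cor:explicit}
Let $\lambda_1\leq\dots\leq\lambda_n$ be the eigenvalues of $\Xi^{1/2}D\Xi^{1/2}$, with orthonormal eigenvectors $\xi_1,\dots,\xi_n$, and let $m=\min(n_x,n_y)$. The matrix with rows $\xi_1^\top\Xi^{-1/2},\dots,\xi_m^\top\Xi^{-1/2}$, followed by $n_y-m$ zero rows, solves~\eqref{eqn:program}. The optimal value is $\lambda_1+\dots+\lambda_m<0$. If $n_y\leq n_x$, this solution has $v=0$.
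\end{corollary}

\begin{proof}
By Sylvester's law of inertia, exactly $n_x$ of the $\lambda_i$ are negative. For a feasible $K$, put $A=K\Xi^{1/2}$ and $p_i=\|A\xi_i\|_2^2$, so that $f(K)=\sum_i\lambda_ip_i$. From $AA^\top\leq I$, we get $0\leq p_i\leq1$ and $\sum_ip_i=\trace(AA^\top)\leq n_y$. Let $t=\lambda_m$ if $n_y<n_x$, and $t=0$ otherwise. Then $\lambda_i\leq t$ for $i\leq m$ and $\lambda_i\geq t$ for $i>m$, whence
\begin{align*}
f(K)-\sum_{i\leq m}\lambda_i
&=\sum_{i\leq m}\lambda_i(p_i-1)+\sum_{i>m}\lambda_ip_i\\
&\geq t\Big(\sum_ip_i-m\Big)\geq0.
\end{align*}
The last step holds because either $t=0$, or $t<0$ and $m=n_y$. The stated matrix satisfies $K\Xi K^\top=\diag(I_m,0)$ and $f(K)=\sum_{i\leq m}\lambda_i$.
\end{proof}

\begin{remark}
By~\eqref{eqn:K} and $V_{ue}=V_{us}$, we have $f(K)=\delta\trace(V_{wu}V_{uw})-\trace(V_{xu}V_{ux})$. The second trace is the amount by which the message lowers the receiver's error. Since $f(K^*)<0$, the receiver strictly benefits from the message at every equilibrium of Theorem~\ref{tho:main}.
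\end{remark}

Definition~\ref{def:eq} requires the listeners to be optimal only against the equilibrium policy. In~\cite{Tamura,KGY}, they are optimal against every policy. The next corollary compares the two conventions. Without side information, its ``if'' part is known from those papers.

\begin{corollary} \label{cor:bayes}
Let $\psi^\circ$ and $\phi^\circ$ answer every $\gamma\in\Gamma$ with $\hat{s}=\E\{s|y,z\}$, and let $\gamma^*$ and $\kappa$ be as in Theorem~\ref{tho:main}. Then $(\psi^\circ,\phi^\circ,\kappa\gamma^*)$ is an equilibrium if and only if $n_y\geq n_x$.
\end{corollary}

\begin{proof}
Only the sender's optimality is in question. Put
\begin{align*}
c_k=\sum_{i\leq\min(n_x,k)}\lambda_i-\trace(D\Xi).
\end{align*}
By~\eqref{eqn:cost} and Corollary~\ref{cor:explicit}, this is the least cost of a message of length $k$ against linear least-squares listeners, even if the message depends on $z$. Both kinds of listener answer $\kappa\gamma^*$ in the same way, so that policy still costs $c_{n_y}$.

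Suppose that $n_y\geq n_x$. Given any message $y$, regard $y'=\E\{s|y,z\}$ as a message of length $n$. The entries of $s-y'$ are orthogonal to $\cL(y',z)$, so the projection of $s$ onto that space is $y'$ itself. The cost of $y$ against $(\psi^\circ,\phi^\circ)$ is therefore at least $c_n=c_{n_y}$.

Suppose that $n_y<n_x$. There is a Borel bijection $h:\R^{n_x}\to\R^{n_y}$ with a Borel inverse~\cite[Theorem~15.6]{Kechris}. Let $\bar{y}$ be an equilibrium message of length $n_x$ from Theorem~\ref{tho:main}. The message $h(\bar{y})$ produces the same conditional means as $\bar{y}$, so it costs $c_{n_x}<c_{n_y}$.
\end{proof}

\section{Numerical Example} \label{sec:example}
Take $n_x=n_w=2$ and $\delta=1$, and omit $z$. Let $(x_1,w_1)$ and $(x_2,w_2)$ be independent pairs with unit variances and correlations $0.6$ and $0.8$, respectively. Then $\trace(D\Xi)=0$, $\lambda_1=-0.8$, and $\lambda_2=-0.6$. Up to sign, Corollary~\ref{cor:explicit} gives the entries
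\begin{align*}
y_1=\frac{3x_1-w_1}{\sqrt{6.4}},\qquad y_2=\frac{2x_2-w_2}{\sqrt{1.8}}.
\end{align*}
For $n_y=2$, both are sent. The errors of the receiver and the malicious agent are $0.3$ and $1.7$, so $J=-1.4$. For $n_y=1$, only $y_1$ is sent, the errors are $1.1$ and $1.9$, and $J=-0.8$.

To see the regression act on a nonlinear deviation, keep $n_y=1$ and transmit $\sign(y_1)$. This message is its own innovation, and~\eqref{eqn:K} gives $K=\sqrt{2/\pi}\,K^*$. The residual in~\eqref{eqn:feasible} has variance $1-2/\pi$. Against the estimators~\eqref{eqn:lms}, the sender's cost rises to $-1.6/\pi\approx-0.51$.

\section{Conclusions and Future Work} \label{sec:conclusions}
The equilibrium theorem of~\cite{FSSC} follows from the regression~\eqref{eqn:K}, which turns any message into a feasible point of~\eqref{eqn:program} whose objective value is the sender's cost up to a constant. The argument relies on both listeners having the same side information, since a single innovation then serves them both. It would be interesting to find a comparably short treatment when their side information differs.

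\end{document}
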